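\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[left=1.2in,right=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\err}{\mathscr{E}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\TT}{\mathcal{T}}

\title[Comparing ODE and SDE samplers by time reversal and coupling]{Comparing ODE and SDE Samplers in Diffusion Models: A Short Proof by Time Reversal and Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Cao, Chen, Luo and Zhou described how the diffusion coefficient $h$ of a score-based sampler affects the leading-order KL error $L(h)$ caused by an inexact score. An early pulse of error is suppressed exponentially in $h^2$, an error at the very end favors the ODE, and for a general error $L(h)$ tends to a constant determined by the final error. We give a short proof of all three results. Running the sampler backward and then forward again is a reversible Markov step that contracts distances, and this gives the exponential decay with a sharp constant. A second coupling compares the reversed sampler with the Langevin dynamics of the data, and this gives the other two results. The proof uses no functional inequality, entropy dissipation identity or eigenfunction expansion. A Gaussian example shows that the convergence for a general error is not exponentially fast, contrary to the original claim, and we state the exponential estimate that does hold.
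\end{abstract}

\maketitle

\section{Introduction}

A diffusion model adds noise to data, learns the scores of the noisy distributions, and generates samples by running a dynamics from noise back to data \cite{ho,song}. This generative dynamics contains a free diffusion coefficient $h\ge0$. The value $h=0$ gives the probability flow ODE, and $h=1$ gives the usual reverse SDE. With the exact score every $h$ produces the data distribution. With a learned score the choice matters \cite{karras}.

Cao, Chen, Luo and Zhou \cite{cclz} studied a score error of size $\epsilon$ through the coefficient $L(h)$ of $\epsilon^2$ in the KL divergence between data and samples. Their main result, for strongly log-concave data, has three parts \cite[Props.~3.4--3.6]{cclz}. These treat a pulse of error, an error near the end of generation, and a general error. Their proof works with a modified equilibrium that depends on both $h$ and time. It uses eight auxiliary statements, the Bakry--\'Emery criterion \cite{be}, eigenfunction expansions, and convergence of eigenpairs as $h\to\infty$. We show that {\bf all three parts follow from two synchronous couplings, once the sampler itself is reversed in time.}

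\subsection*{Related works}
The shortest route to exponential decay that we know in the literature differentiates a divergence along the dynamics and then applies a functional inequality. Lee, Lu and Tan \cite{llt} did this for the $\chi^2$ divergence. Schaeffer, Rosa and Valle \cite{srv} did it for the KL divergence and arbitrary $h$, and theirs is the closest continuation of \cite{cclz}. Giapitzakis, Moitra, Risteski and Rohatgi \cite{gmrr} did it for the variance of posterior means, which are our functions $P_tf$ at $h=1$. Adapted to $L$, this method gives the same rate for a pulse as ours, so we claim no novelty for that rate. It also extends beyond convex potentials. It requires a Poincar\'e or log-Sobolev inequality and enough regularity to justify the dissipation identity, and the resulting upper bounds do not identify $\lim_{h\to\infty}L(h)$. The only earlier argument we know for that limit is the one in \cite{cclz}, which freezes the coefficients near the final time by formal asymptotics.

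Our tools are classical. Composing a Markov kernel with its reversal is Fill's multiplicative reversibilization \cite{fill}, and it also underlies the two-component Gibbs sampler \cite{lwk}. The passage from Lipschitz contraction to an $L^2$ gap for reversible kernels is found in Chen and Wang \cite{cw} and Ollivier \cite{ollivier}, and in abstract form in Lax \cite{lax}; we include its proof. Synchronous coupling is a standard way to obtain Wasserstein bounds under strong convexity. The picture of the sampler as a fast Langevin dynamics is from \cite{karras,cclz}.

\subsection*{Our approach}
We write $L(h)$ in terms of conditional expectations for the reversed sampler. If $m$ is the convexity constant of the potential, the sampler and its reversal contract distances at the respective rates
\[
\tfrac12\big(h^2m+(m-1)\big)\qquad\text{and}\qquad\tfrac12\big(h^2m-(m-1)\big).
\]
On a round trip the terms $\pm(m-1)$ cancel. The round trip is self-adjoint, so the remaining rate $h^2m$ is also an $L^2$ rate (Lem.~\ref{lem:decay}). Next, for a short time the reversed sampler stays close to the Langevin dynamics of the data, uniformly in $h$ (Lem.~\ref{lem:freeze}). The rest is a change of variables. Beyond basic SDE theory, the only outside input is the time-reversal formula on which diffusion models are built.

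\subsection*{Main contributions}
Our three propositions carry the same numbers as their counterparts in \cite{cclz}. Appx.~\ref{app:compare} derives the original inequalities from them.
\begin{itemize}[leftmargin=1em]
\item For a pulse, we obtain a sharp bound for all $h\ge1$. It involves neither the dimension nor an upper bound on the Hessian (Prop.~\ref{prop:pulse}).
\item For an error near the end, we obtain the exact asymptotics of $L(h)$. They include the lower bound needed to conclude that the ODE is better (Prop.~\ref{prop:end}).
\item For a general error, we prove that $L(h)$ converges to the constant $\TT$ of \cite{cclz} (Prop.~\ref{prop:general}). Two assertions made there need correction: the convergence is not exponentially fast in general, and the stated upper inequality can fail when $\TT=0$ (\S\ref{sec:gauss}).
\end{itemize}

\subsection*{Notation convention}
The horizon $T>0$ is fixed. We index functions by the forward time $t$, so that $t=0$ is the \emph{end} of generation; the generative time is $s=T-t$. Thus our $\err_t$ is the $\err^{\leftarrow}_{T-t}$ of \cite{cclz}. We write $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ for the inner product and norm of $L^2(p_t)$, and $\Lip(f)$ for the Lipschitz constant of $f$. A function is \emph{centered} if its mean is zero. As in \cite{cclz}, $A\lesssim B$ stands for $\limsup A/B\le1$, and $A\sim B$ for $\lim A/B=1$.

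\section{Background}\label{sec:background}

\subsection*{Score-based generative models}
Let $p_t=e^{-U_t}$ be the density at time $t$ of the process $\dd X_t=-\frac12X_t\,\dd t+\dd W_t$ in $\R^d$, started from the data density $p_0$. For a constant $h\ge0$, the exact sampler is
\begin{equation}\label{eq:Y}
\dd Y_s=\tfrac12\big(Y_s-(1+h^2)\nabla U_{T-s}(Y_s)\big)\,\dd s+h\,\dd W_s,\qquad \law(Y_0)=p_T.
\end{equation}
Since $p_t\nabla U_t=-\nabla p_t$, the densities $p_{T-s}$ solve its Fokker--Planck equation. Probability solutions are unique for Lipschitz coefficients \cite[Ch.~9]{bkrs}, so $\law(Y_s)=p_{T-s}$. Let $\Phi_{s,T}$ be the solution operator of that equation, which pushes a signed density forward by the transition kernel of \eqref{eq:Y}.

\subsection*{The leading-order error}
Replace the score $-\nabla U_t$ by $-\nabla U_t+\epsilon\err_t$. The quantity studied in \cite{cclz} is
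\begin{equation}\label{eq:L}
L(h)=\frac12\int_{\R^d}\frac{v_T^2}{p_0},\qquad
v_T=-\frac{1+h^2}{2}\int_0^T\Phi_{T-t,T}\big(\nabla\cdot(p_t\err_t)\big)\,\dd t.
\end{equation}
Here $v_T$ is Duhamel's formula for the first variation in $\epsilon$ of the generated density, and $\epsilon^2L(h)$ is the quadratic term in the Taylor expansion of the KL divergence. The three propositions of \cite{cclz} are statements about \eqref{eq:L}, which we take as the definition of $L$.

\subsection*{Time reversal}
We use the following case of the time-reversal formula \cite{anderson,hp}. It is immediate when $h=0$.

\begin{theorem}[Haussmann--Pardoux]\label{thm:reversal}
Let $\dd Y_s=b_s(Y_s)\,\dd s+h\,\dd W_s$ on $[0,T]$, where $\ee|Y_0|^2<\infty$ and $b$ is continuous and Lipschitz in space, uniformly in time. Suppose that $Y_s$ has a positive density $q_s$, with $q$ and $\nabla q$ continuous on $[0,T]\times\R^d$. Then $t\mapsto Y_{T-t}$ is a diffusion with coefficient $h$ and drift $-b_{T-t}+h^2\nabla\log q_{T-t}$.
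\end{theorem}

\section{Asymptotic analysis by coupling}\label{sec:main}

\subsection{Set-up and assumptions}
The error enters \eqref{eq:L} through
\[
w_t:=\frac{\nabla\cdot(p_t\err_t)}{p_t}=\nabla\cdot\err_t-\nabla U_t\cdot\err_t .
\]
All functions are taken to be jointly measurable in their arguments.

\begin{assume}\label{ass}
~
\begin{enumerate}[leftmargin=2em,label=(\arabic*)]
\item For $t\in[0,T]$ we have $m_tI_d\preceq\nabla^2U_t\preceq M_tI_d$, with $m_t\ge1$ and $m_0>1$.
\item For each $t$ we have $\err_t\in L^1(p_t)$, and $G:=\sup_t\|w_t\|_t<\infty$.
\item As $t\to0$, $w_t\sqrt{p_t}\to w_0\sqrt{p_0}$ in $L^2(\dd x)$.
\end{enumerate}
\end{assume}

Part (1) is the hypothesis of \cite{cclz} on the data. It supplies the regularity that we need (Appx.~\ref{app:regularity}): for some $c_U\in\R$,
\begin{equation}\label{eq:reg}
p_t(x)\le e^{-c_U-|x|^2/2},\qquad \nabla^2U_t\preceq e^TM_0I_d,\qquad p\text{ and }\nabla U\text{ are continuous on }[0,T]\times\R^d.
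\end{equation}

Parts (2) and (3) make explicit what \cite{cclz} uses about the error. The number $G^2$ is a factor in the bound for the constant $C$ of \cite[Prop.~3.6]{cclz}. Part (3) is the replacement of $\nabla\cdot(p_t\err_t)$ by its value at $t=0$ that is made in the proofs there. Some continuity is unavoidable, since changing $\err_0$ alone does not change $L$. By \eqref{eq:reg} and dominated convergence, both parts hold if $\err_t$ and $\nabla\cdot\err_t$ are bounded by a fixed polynomial and are pointwise continuous at $t=0$. Testing against cutoff functions shows that $w_t$ is centered under $p_t$.

\subsection{The leading-order term as a conditional expectation}
By Theorem~\ref{thm:reversal}, the reversed sampler $Z_t:=Y_{T-t}$ solves
\begin{equation}\label{eq:Z}
\dd Z_t=-\tfrac12\big(Z_t+(h^2-1)\nabla U_t(Z_t)\big)\,\dd t+h\,\dd B_t,\qquad\law(Z_t)=p_t,
\end{equation}
where $B$ is a Brownian motion independent of $Z_0$. The transition operators of \eqref{eq:Y} and \eqref{eq:Z},
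\[
P_tf(y):=\ee[f(Y_T)\mid Y_{T-t}=y],\qquad Q_tw(x):=\ee[w(Z_t)\mid Z_0=x],
\]
are adjoint, because $\langle P_tf,w\rangle_t=\ee[f(Z_0)w(Z_t)]=\langle f,Q_tw\rangle_0$. This identity says that $\Phi_{T-t,T}(p_tw)=p_0\,Q_tw$. Hence \eqref{eq:L} becomes
\begin{equation}\label{eq:rep}
L(h)=L_T(h),\qquad\text{where}\quad L_a(h):=\frac{(1+h^2)^2}{8}\Big\|\int_0^aQ_tw_t\,\dd t\Big\|_0^2 .
\end{equation}
For $a\in(0,T]$, the number $L_a(h)$ is the value of $L(h)$ when the error acts only during the last $a$ units of generative time.

\subsection{The role of $h$ in the operator $Q_t$}
Let $S_\tau$ be the semigroup of the Langevin dynamics with drift $-\nabla U_0$ and diffusion coefficient $\sqrt2$. This dynamics is reversible with respect to $p_0$, so $S_\tau$ is a strongly continuous semigroup of self-adjoint contractions on $L^2(p_0)$. Put $\Lambda_t:=\int_0^tm_r\,\dd r$.

\begin{lemma}[Decay]\label{lem:decay}
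Under Assumption~\ref{ass}(1), let $h\ge1$. For centered $f\in L^2(p_t)$ and centered $g\in L^2(p_0)$,
\[
\|Q_tf\|_0\le e^{-h^2\Lambda_t/2}\|f\|_t,\qquad\|S_\tau g\|_0\le e^{-m_0\tau}\|g\|_0 .
\]
\end{lemma}

\begin{lemma}[Freezing]\label{lem:freeze}
Under Assumption~\ref{ass},
\[
\lim_{t\to0}\ \sup_{h\ge0}\ \|Q_tw_t-S_{h^2t/2}\,w_0\|_0=0 .
\]
\end{lemma}

Both are proved in Appx.~\ref{app:lemmas}. The first says that only times of order $h^{-2}$ contribute to \eqref{eq:rep}, and the second identifies their contribution. The propositions below are deduced in Appx.~\ref{app:props}. To state them, set
\[
\Psi_\theta:=\int_0^\theta S_\tau w_0\,\dd\tau,\qquad 0<\theta\le\infty .
\]
By Lem.~\ref{lem:decay}, this integral converges in $L^2(p_0)$, and
\begin{equation}\label{eq:Psi}
\|\Psi_\theta\|_0\le\frac{1-e^{-m_0\theta}}{m_0}\,\|w_0\|_0 .
\end{equation}

\subsection{A pulse of score error}

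\begin{prop}\label{prop:pulse}
Under Assumption~\ref{ass}(1), let $\err_r=\delta_{r-t}E$ for a fixed $t\in(0,T]$, where $E\in L^1(p_t)$ and $\nabla\cdot(p_tE)/p_t\in L^2(p_t)$. Then for every $h\ge1$,
\begin{equation}\label{eq:pulse}
L(h)\le(1+h^2)^2\exp\Big(-h^2\int_0^tm_r\,\dd r\Big)\,L(0),\qquad L(0)=\frac18\int_{\R^d}\frac{\big(\nabla\cdot(p_tE)\big)^2}{p_t}.
\end{equation}
\end{prop}

Thus a pulse that arrives before the end of generation costs the SDE exponentially less than it costs the ODE. Equality can occur (\S\ref{sec:gauss}).

\subsection{Score error near the end of the generative process}

\begin{prop}\label{prop:end}
Under Assumption~\ref{ass}, suppose that $w_0\ne0$. As $a\to0$,
\[
L_a(0)\sim\frac{a^2}{8}\,\|w_0\|_0^2 .
\]
As $h\to\infty$, uniformly in $a\in(0,T]$,
\begin{equation}\label{eq:end}
L_a(h)\sim\frac12\|\Psi_{ah^2/2}\|_0^2\le\frac{\big(1-e^{-ah^2m_0/2}\big)^2}{2m_0^2}\,\|w_0\|_0^2 .
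\end{equation}
Moreover, $L_a(h)/L_a(0)\to\infty$ as $a\to0$ and $h\to\infty$, whatever the behavior of $ah^2$.
\end{prop}

So the ODE is better in this regime for every error with $w_0\neq0$. The inequality in \eqref{eq:end} can also be an equality (\S\ref{sec:gauss}).

\subsection{A general score error}

\begin{prop}\label{prop:general}
Under Assumption~\ref{ass},
\begin{equation}\label{eq:limit}
\lim_{h\to\infty}L(h)=\TT:=\frac12\|\Psi_\infty\|_0^2\le\frac1{2m_0^2}\int_{\R^d}\frac{\big(\nabla\cdot(p_0\err_0)\big)^2}{p_0}.
\end{equation}
More generally, $L_a(h)\to\TT$ whenever $ah^2\to\infty$. With $\gamma:=\inf_tm_t$, for all $h\ge1$ and $a\in(0,T]$,
\begin{equation}\label{eq:tail}
\big|\sqrt{2L(h)}-\sqrt{2L_a(h)}\big|\le(1+h^{-2})\,G\,\gamma^{-1}e^{-\gamma ah^2/2}.
\end{equation}
\end{prop}

The limit depends only on $p_0$ and on the final error $\err_0$. Suppose, for instance, that $\err_0=\nabla\varphi$, with $\varphi$ in the domain of the generator $\Delta-\nabla U_0\cdot\nabla$ of $S_\tau$. Then $S_\tau w_0=\partial_\tau S_\tau\varphi$, and so $\TT=\frac12\operatorname{Var}_{p_0}(\varphi)$.

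\section{An exact example: the 1D Gaussian}\label{sec:gauss}

Let $p_0=\mathcal N(0,\sigma_0^2)$ with $\sigma_0<1$. Then $p_t=\mathcal N(0,\sigma_t^2)$ with $\sigma_t^2=1-(1-\sigma_0^2)e^{-t}$, and we take $m_t=M_t=\sigma_t^{-2}$. Equation \eqref{eq:Z} is linear, and $\frac{\dd}{\dd t}\log\sigma_t^2=m_t-1$, so
\[
\ee[Z_t\mid Z_0]=e^{-(t+(h^2-1)\Lambda_t)/2}Z_0=\frac{\sigma_t}{\sigma_0}\,e^{-h^2\Lambda_t/2}Z_0 .
\]
Thus $Z_0/\sigma_0$ and $Z_t/\sigma_t$ are jointly Gaussian, with unit variances and correlation $e^{-h^2\Lambda_t/2}$.

\subsection*{Example 1: sharpness}
If the error is constant in space, then $w_t$ is a multiple of $x$. Both inequalities of Lem.~\ref{lem:decay} are then equalities, and so are those in \eqref{eq:pulse}, \eqref{eq:end} and \eqref{eq:limit}.

\subsection*{Example 2: the rate of convergence}
Take $\err_t=\nabla\log p_t$, as in \cite[Fig.~2(c)]{cclz}. Then $w_t=m_t(m_tx^2-1)$ and $Q_tw_t=m_te^{-h^2\Lambda_t}(m_0x^2-1)$. Since $\|m_0x^2-1\|_0^2=2$, formula \eqref{eq:rep} gives
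\[
L(h)=\tfrac14(1+h^{-2})^2\big(1-e^{-h^2\Lambda_T}\big)^2 .
\]
Hence $\TT=\frac14$ and $L(h)-\TT\sim\frac12h^{-2}$. The convergence is not exponential.

\subsection*{Example 3: a vanishing limit}
For $\err_t=\Lambda_t\nabla\log p_t$, the same computation gives
\[
L(h)=\frac{(1+h^2)^2}{4}\Big(\int_0^{\Lambda_T}\lambda e^{-h^2\lambda}\,\dd\lambda\Big)^2\sim\frac1{4h^4}.
\]
Here $\TT=0$, but $L(h)$ is not exponentially small.

\section{Summary and outlook}

Reversing the sampler turns the leading-order KL error into the squared norm of a conditional expectation. One coupling bounds that expectation and another identifies its limit, and together they give the three results of \cite{cclz}. Both couplings use convexity of the potential. It would be interesting to know whether reflection couplings give useful bounds on $L(h)$ for multimodal data. We have not considered time discretization, which limits the size of $h$ in practice.

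\appendix

\section{Proof of \eqref{eq:reg}}\label{app:regularity}

Since $m_0>1$, the function $U_0-|x|^2/2$ is strongly convex and has a lower bound $c_U$. For a standard Gaussian vector $\xi$,
\[
p_t(x)=e^{td/2}\,\ee\,p_0\big(e^{t/2}x+\sqrt{e^t-1}\,\xi\big).
\]
This linear map preserves order and fixes $e^{-|x|^2/2}$, which gives the bound on $p_t$. For each $y$, the function $x\mapsto p_0(e^{t/2}x+y)\exp(e^tM_0|x|^2/2)$ is log-convex. Averages of log-convex functions are log-convex by H\"older's inequality, so $\nabla^2U_t\preceq e^tM_0I_d$. Finally, $p_0$ and $\nabla p_0=-p_0\nabla U_0$ are bounded and continuous. Hence $p_t(x)>0$ and $\nabla p_t(x)$ are jointly continuous. \qed

\section{Proof of Lem.~\ref{lem:decay} and Lem.~\ref{lem:freeze}}\label{app:lemmas}

\begin{proof}[Proof of Lem.~\ref{lem:decay}]
Let $D$ be the difference of two solutions driven by the same Brownian motion. For \eqref{eq:Y} and \eqref{eq:Z} respectively, convexity and $h\ge1$ give
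\[
\frac{\dd}{\dd s}|D|^2\le\big(1-(h^2+1)m_{T-s}\big)|D|^2,\qquad
\frac{\dd}{\dd t}|D|^2\le\big(-1-(h^2-1)m_t\big)|D|^2 .
\]
So $P_t$ multiplies Lipschitz constants by at most $e^{(t-(h^2+1)\Lambda_t)/2}$, and $Q_t$ by at most $e^{(-t-(h^2-1)\Lambda_t)/2}$. The round trip $R:=P_tQ_t=Q_t^*Q_t$ therefore satisfies
\[
\Lip(Rf)\le\lambda\Lip(f),\qquad\lambda:=e^{-h^2\Lambda_t}.
\]
It is self-adjoint on $L^2(p_t)$ and preserves means.

By density, we may assume that $f$ is Lipschitz and centered, with $\|f\|_t=1$. Then $\|R^nf\|_t^2=\langle f,R^{2n}f\rangle_t\le\|R^{2n}f\|_t$. Iterating this, and using that $R^nf$ is centered, we get for $n=2^k$
\[
\|Rf\|_t^n\le\|R^nf\|_t\le\|R^nf-(R^nf)(0)\|_t\le\lambda^n\Lip(f)\,\|x\|_t .
\]
Taking $n$-th roots and letting $k\to\infty$ gives $\|Rf\|_t\le\lambda$. Hence $\|Q_tf\|_0^2=\langle f,Rf\rangle_t\le\lambda$.

The Langevin dynamics contracts distances by the factor $e^{-m_0\tau}$. The same argument therefore applies to $R=S_\tau^2$, with $\lambda=e^{-2m_0\tau}$.
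\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:freeze}]
With the Brownian motion of \eqref{eq:Z}, solve
\[
\dd\bar Z_t=-\tfrac{h^2}{2}\nabla U_0(\bar Z_t)\,\dd t+h\,\dd B_t,\qquad\bar Z_0=Z_0 .
\]
Then $\law(\bar Z_t)=p_0$, and the transition operator of $\bar Z$ is $S_{h^2t/2}$. The drift of $Z$ is $-\frac{h^2}{2}\nabla U_0+F_t$, where
\[
F_t:=\tfrac{h^2}{2}(\nabla U_0-\nabla U_t)+\tfrac12(\nabla U_t-x).
\]
As $\nabla^2U_0\succeq I_d$, Gr\"onwall's inequality gives $|Z_t-\bar Z_t|\le\int_0^te^{-h^2(t-r)/2}|F_r(Z_r)|\,\dd r$. Since $\frac{h^2}2\int_0^te^{-h^2(t-r)/2}\,\dd r\le1$, Minkowski's inequality yields
\[
\big(\ee|Z_t-\bar Z_t|^2\big)^{1/2}\le\eta(t):=\sup_{r\le t}\|\nabla U_r-\nabla U_0\|_r+\frac t2\sup_{r\le T}\|\nabla U_r-x\|_r .
\]
The function $\eta$ does not depend on $h$. By \eqref{eq:reg} and dominated convergence, $\eta(t)\to0$ as $t\to0$.

Conditioning on $Z_0$ contracts $L^2$ norms. Thus for any $\psi\in C_c^\infty(\R^d)$,
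\begin{align*}
\|Q_tw_t-S_{h^2t/2}\,w_0\|_0&\le\big(\ee|w_t(Z_t)-w_0(\bar Z_t)|^2\big)^{1/2}\\
&\le\|w_t-\psi\|_t+\Lip(\psi)\,\eta(t)+\|\psi-w_0\|_0 .
\end{align*}
The last line does not depend on $h$, and by Assumption~\ref{ass}(3) it tends to $2\|w_0-\psi\|_0$. This can be made arbitrarily small by the choice of $\psi$.
\end{proof}

\section{Proof of Props.~\ref{prop:pulse}, \ref{prop:end} and \ref{prop:general}}\label{app:props}

\begin{proof}[Proof of Prop.~\ref{prop:pulse}]
Let $w=\nabla\cdot(p_tE)/p_t$. For a pulse, \eqref{eq:rep} reads $L(h)=\frac18(1+h^2)^2\|Q_tw\|_0^2$. If $h=0$, then $Z_t$ is a function of $Z_0$, so $\|Q_tw\|_0=\|w\|_t$. If $h\ge1$, apply Lem.~\ref{lem:decay}.
\end{proof}

The other two propositions share one estimate. For $h\ge1$, put
\[
\zeta_h:=\sup_{0\le t\le T}e^{h^2t/4}\,\|Q_tw_t-S_{h^2t/2}\,w_0\|_0 .
\]
Fix $K>0$. Where $h^2t\ge K$, the expression under the supremum is at most $2Ge^{-K/4}$, by Lem.~\ref{lem:decay}. Where $h^2t\le K$, it tends to zero uniformly as $h\to\infty$, by Lem.~\ref{lem:freeze}. Hence $\zeta_h\to0$. Substituting $\tau=h^2t/2$ in \eqref{eq:rep} and writing $\theta=ah^2/2$, we obtain
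\begin{equation}\label{eq:master}
\Big|\frac{\sqrt{2L_a(h)}}{1+h^{-2}}-\|\Psi_\theta\|_0\Big|\le\zeta_h\int_0^\theta e^{-\tau/2}\,\dd\tau\le2\zeta_h\min\{\theta,1\}.
\end{equation}

\begin{proof}[Proof of Prop.~\ref{prop:end}]
For $h=0$, Lem.~\ref{lem:freeze} says that $Q_tw_t\to w_0$. With \eqref{eq:rep}, this gives the asymptotics of $L_a(0)$. Next,
\[
\|w_0\|_0\,\|\Psi_\theta\|_0\ge\langle w_0,\Psi_\theta\rangle_0=\int_0^\theta\|S_{\tau/2}w_0\|_0^2\,\dd\tau\ge c\min\{\theta,1\}
\]
for some $c>0$, because the integrand tends to $\|w_0\|_0^2>0$ as $\tau\to0$. The right side of \eqref{eq:master} is therefore $o(\|\Psi_\theta\|_0)$, uniformly in $a$. Together with \eqref{eq:Psi}, this proves \eqref{eq:end}. It also shows that, for small $a$ and large $h$, the ratio $L_a(h)/L_a(0)$ is at least a positive constant times $\min\{h^4,a^{-2}\}$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:general}]
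If $ah^2\to\infty$, then $h\to\infty$ and $\theta\to\infty$, so \eqref{eq:master} gives $L_a(h)\to\TT$. Taking $a=T$ and using \eqref{eq:Psi} proves \eqref{eq:limit}. By \eqref{eq:rep} and Lem.~\ref{lem:decay}, the left side of \eqref{eq:tail} is at most $\frac{1+h^2}{2}\int_a^\infty Ge^{-\gamma h^2t/2}\,\dd t$, which equals its right side.
\end{proof}

\section{Comparison with the original statements}\label{app:compare}

The proofs are complete. This appendix translates the conclusions into the constants of \cite{cclz}, using only their definitions. In forward time, these are built from
\[
\kappa_t=m_t+\frac{m_t-1}{h^2},\qquad\rho_t=\frac{p_t}{N_t}\exp\Big(-\frac{U_t-|x|^2/2}{h^2}\Big),
\]
where $N_t$ normalizes $\rho_t$ to a probability density.

\subsection*{The pulse}
The bound in \cite[Prop.~3.4]{cclz} is
\begin{equation}\label{eq:old}
L(h)\le C_h(1+h^2)^2\exp\Big(-\int_0^t\big[(h^2-C_r^{(2)})\kappa_r-C_r^{(1)}\big]\dd r\Big),\qquad C_h=\frac12\int\frac{\big(\nabla\cdot(p_tE)\big)^2}{\rho_t}.
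\end{equation}
Here $C_r^{(2)}=(20+30M_r^2)/m_r^2\ge30$, and $C_r^{(1)}$ is $|\partial_r\log N_r|$ plus nonnegative terms. The threshold imposed on $h$ there ensures that $h^2\ge30$, $N_0\ge\frac12$ and $e^{-c_U/h^2}\le2$. By \eqref{eq:reg},
\[
\frac{\rho_t}{p_t}\le\frac2{N_t}\le4\exp\Big(\int_0^tC_r^{(1)}\dd r\Big),\qquad\text{so}\qquad L(0)\le C_h\exp\Big(\int_0^tC_r^{(1)}\dd r\Big).
\]
Also $(h^2-C_r^{(2)})\kappa_r=h^2m_r+m_r-1-C_r^{(2)}\kappa_r\le h^2m_r$. Hence \eqref{eq:pulse} implies \eqref{eq:old}. To read off decay from \eqref{eq:old}, the original statement also records that $C_h$ and $C_r^{(1)}$ have limits as $h\to\infty$. This is not needed for \eqref{eq:pulse}, whose constants do not depend on $h$.

\subsection*{The error near the end}
The setting of \cite[Prop.~3.5]{cclz} is that of $L_a$ with $\err_t\equiv E$, and the bound there is \eqref{eq:end} with $\kappa_0$ in place of $m_0$. The function $H(k)=(1-e^{-k\theta})/k$ decreases, while $kH(k)$ increases. So $1\le H(m_0)/H(\kappa_0)\le\kappa_0/m_0\to1$, uniformly in $\theta$, and the two bounds are asymptotically equal. Example~1 gives their tightness.

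\subsection*{The general error}
In \cite{cclz}, the limit is written as $\frac12\sum_k(\alpha_k/\lambda_k)^2$. Here $p_0w_0=\sum_k\alpha_k\phi_k$, and the $\phi_k$ are eigenfunctions of the Langevin Fokker--Planck operator, orthonormal in $L^2(1/p_0)$, with eigenvalues $-\lambda_k$. Since $S_\tau(\phi_k/p_0)=e^{-\lambda_k\tau}\phi_k/p_0$, this number is our $\TT$. The constant $\gamma$ is also the same as ours. For $\alpha\in(0,1)$ and $\beta\in(0,2)$, the inequalities of \cite[Prop.~3.6]{cclz} are
\begin{equation}\label{eq:oldgeneral}
(1-\alpha^2)\TT-(\alpha^{-2}-1)r_h\ \lesssim\ L(h)\ \lesssim\ (1+\alpha^2)\TT+(1+\alpha^{-2})r_h,
\end{equation}
where $r_h=C\gamma^{-1}(1+h^2)\exp(-\gamma h^{2-\beta})$ and $C$ stays bounded as $h\to\infty$.

If $\TT>0$, both inequalities follow from $L(h)\to\TT$. They give no rate, because $\lesssim$ allows a factor $1+o(1)$. If $\TT=0$, the lower bound holds because $L\ge0$, and Example~3 shows that the upper bound can fail.

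A version valid in every case follows from \eqref{eq:tail} with $a=h^{-\beta}$ and the inequality $2|xy|\le\alpha^2x^2+\alpha^{-2}y^2$. For all $h\ge1$,
\[
(1-\alpha^2)L_a(h)-(\alpha^{-2}-1)\tilde r_h\le L(h)\le(1+\alpha^2)L_a(h)+(1+\alpha^{-2})\tilde r_h,
\]
where $\tilde r_h=2G^2\gamma^{-2}\exp(-\gamma h^{2-\beta})$ and $L_a(h)\to\TT$. This is the form that \eqref{eq:oldgeneral} takes in the proof in \cite{cclz} before $L_a(h)$ is replaced by its limit, now without the factor $1+h^2$ in the remainder.

\end{document}
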